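# Paying Off Your Regrets: Reaching the Dynamic Capacity Region at the Optimal Rate with Finitely Many Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ cooperative agents repeatedly play an unknown game with $A=K^N$ action profiles. Agent $n$ sees only its own noisy reward, can signal to its neighbors in a connected graph, and needs an average reward of $\lambda_n$. Its quality of service (QoS) regret is the amount by which its total reward trails $\lambda_nt$. Bistritz and Bambos showed that inside the dynamic capacity region, for a large enough horizon, the expected QoS regret can be held to $\tilde O(\sqrt t)$ at each turn and $\tilde O(1)$ on average. Their agents exchange real numbers in every turn.

We show that both the regret and the communication can be brought to an end. If $\boldsymbol\lambda$ has an unknown margin $\gamma>0$, then in expectation the largest regret ever suffered by any agent is $O(A/\gamma)$, all regrets vanish permanently after $O(A/\gamma^2)$ turns, and the regret summed over infinite time is $O(A^2/\gamma^3)$. On the boundary of the region the regret is $O(\sqrt{At})$. All four bounds are minimax optimal up to universal constants, even among centralized algorithms. Each agent sends at most one bit per turn, and $O(A\log^6(A/\gamma))$ bits in expectation over its lifetime. For fixed $K$, this dependence on $A$ is optimal up to logarithms.

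## 1 Introduction

Picture wireless devices that have each been promised a certain throughput. They interfere with one another in unknown ways, and no single configuration may satisfy them all. They must find a schedule that alternates between configurations, although each device can measure only its own performance. Bistritz and Bambos [1] modeled this as a general multiplayer bandit game. They treated each agent's shortfall as a queue, and stabilized the queues with a distributed approximation of max-weight scheduling.

Stability leaves several questions open. A designer wants to know how far behind an agent can fall, when it will have caught up, and what happens at full load. The designer also pays for coordination, and would like the control messages to stop once a good schedule has been found.

*Our aim is to determine the minimax cost of learning to meet a feasible QoS vector, and to attain it with agents that eventually stop communicating.*

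### 1.1 Our Contributions

We give one algorithm that needs no horizon, no knowledge of the margin $\gamma$ or the graph, and only private coins. The table compares expected guarantees. The entries for [1] hide dependence on the game and the graph. Ours hide only universal constants.

| | Bistritz and Bambos [1] | This paper |
|---|---|---|
| Regret at turn $t$ | $\tilde O(\sqrt t)$ | $O\big(\sqrt{At}\,e^{-c(\gamma^2t/A)^{1/3}}\big)$ |
| Largest regret over all time | no bound | $O(A/\gamma)$, optimal |
| Last turn with positive regret | no bound | $O(A/\gamma^2)$, optimal |
| Regret summed over $T$ turns | $\tilde O(T)$ | $O(A^2/\gamma^3)$, optimal |
| Boundary case $\gamma=0$ | not covered | $O(\sqrt{At})$, optimal |
| Communication per agent per turn | $O(\text{diameter})$ numbers | at most one bit |
| Total communication per agent | at least linear in $T$ | $O(A\log^6(A/\gamma))$ bits |

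Two observations let us combine optimal regret with so little communication. First, a batch of about $\log_2A$ suitably random profiles can be announced with one bit per profile. Such a batch is long enough to hide the network delay, and short enough to cost only a constant factor in regret.

Second, **if every profile requested by a learner is played twice, the agents collect samples before the learner needs them.** They can then report only the sums of blocks of doubling length, and regenerate feedback with exactly the right distribution from these sums.

### 1.2 Related Work

The closest work is [1], whose guarantee is the strongest we know for this model. Other distributed results concern structured interactions, such as tug-of-war games [2] and queues competing for servers [3], or a different objective, such as Pareto optimality with one-bit feedback [4]. Very low communication is known to suffice when agents face copies of the same bandit [5, 6]. Here each agent controls one coordinate of a joint action and has its own constraint.

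Several centralized results are related. Liu et al. [7] obtain zero expected constraint violation after a time of order $\gamma^{-4}$, given $\gamma$ and costs that are observed before acting. Freund, Lykouris and Weng [8] place the transient cost of learning for one queue with $A$ servers between $\Omega(A/\gamma)$ and $O((A/\gamma)\log(A/\gamma))$, and also treat networks. Their metric differs from ours, since a real queue cannot bank a surplus. Constant regret relative to a threshold is known in satisficing bandits [9, 10], recently also with knapsack constraints [11]. We take from [10, 11] the pattern of learning a candidate, testing it, and restarting upon failure.

The zero-sum view of the QoS problem was considered and set aside in [1]. We use it, following the primal–dual method of [12, 13]. Both of our players run INF [14] with implicit exploration [15]. We also use systematic sampling [16] and a greedy apportionment rule (see [17]). Feeding a learner from a buffer of samples appears in [18], and resampling from a sufficient statistic is classical. Our removal of common randomness is in the spirit of [19]. The lower bounds adapt the bandit construction of [20], as does [8], and the use of set disjointness in games [21].

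## 2 Problem Formulation

There are $N\ge2$ agents with $K\ge2$ actions each, and $A=K^N$ profiles. At turn $t$ the agents play a profile $\boldsymbol a(t)$, and agent $n$ observes only its own action and its reward $r_n(t)\in[0,1]$. Given the past and $\boldsymbol a(t)$, the rewards are independent with unknown means $\mu_n(\boldsymbol a(t))$.

In each turn an agent may stay silent or send one bit to its neighbors in a fixed connected graph. The bit arrives before the next turn, and receivers can tell their neighbors apart. Agent $n$ knows $N$, $K$, $n$, $t$ and its target $\lambda_n\in[0,1]$.

Write $g_n(\boldsymbol a)=\mu_n(\boldsymbol a)-\lambda_n$, and extend functions of profiles linearly to distributions. The simplex on $d$ points is $\Delta_d$. The letters $C,c$ denote positive universal constants that may change between occurrences.

**Definition 1.** The *margin* of $\boldsymbol\lambda$ is $\gamma=\max_{p\in\Delta_A}\min_ng_n(p)$.

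The dynamic capacity region of [1] corresponds to $\gamma>0$, and its boundary to $\gamma=0$.

**Definition 2.** The *surplus* of agent $n$ over a set of turns is the sum of $r_n-\lambda_n$ over them. Let $S_n(t)$ be its surplus over the first $t$ turns. Its *QoS regret* is $R_n(t)=\max\{0,-S_n(t)\}$. Put
$$R(t)=\max_nR_n(t),\qquad \tau=\sup\{t:R(t)>0\},$$
with $\sup\emptyset=0$. Let $M(t)$ be the largest number of bits sent by any agent in the first $t$ turns.

Our main result is the following.

**Theorem 1.** *For every game, every connected graph and every $\boldsymbol\lambda$ with margin $\gamma>0$, Algorithm 1 satisfies*
$$\mathbb E\sup_{t\ge1}R(t)\le\frac{CA}{\gamma},\qquad \mathbb E\,\tau\le\frac{CA}{\gamma^2},\qquad \mathbb E\sum_{t=1}^\infty R(t)\le\frac{CA^2}{\gamma^3},\tag{1}$$
*and*
$$\mathbb E\,M(\infty)\le CA\min\{\gamma^{-2},\ \log^6(A/\gamma)\}.\tag{2}$$

Thus, almost surely, there is a turn after which no agent has any regret and no message is sent. The time-averaged expected regret is $O(1/T)$ for a fixed game, where [1] gives $\tilde O(1)$. Theorem 1 follows from Theorem 2 below, which also covers the boundary.

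## 3 The Learn-and-Replay Algorithm

The algorithm works in phases. Phase $j$ learns a schedule to accuracy about $2^{-j}$, and then replays it silently until some agent objects.

Fix an order on the profiles, and let $B=\max\{N,\lceil\log_2A\rceil\}$. The analysis uses only the relations
$$A\ge4,\qquad N\le B,\qquad A\le2^B,\qquad B^2\le4A,\qquad B^4\le40A.\tag{3}$$
For $A=K^N$ we have $B=\lceil\log_2A\rceil$, and the last two relations follow from $A\ge2^{B-1}+1$. Define
$$L_j=\lceil A/B\rceil4^j,\qquad T_j=BL_j\in[A4^j,\,2A4^j].$$

---

**Algorithm 1** Learn and Replay

**Input of agent $n$:** $N$, $K$, $n$, $\lambda_n$.

**For each phase $j=1,2,\dots$:**

1. **Learning stage.** Run the learner of Section 3.2 for $L_j$ rounds. Use the direct mode if $2^j<B^3$, and the compressed mode otherwise (Section 3.3). The learner outputs $T_j$ profiles known to all agents. Let $\bar p$ be their empirical distribution.
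2. **Replay stage.** For $s=1,2,\dots$:
   - (a) Play your component of the first profile that maximizes $s\bar p(\boldsymbol a)-v_{s-1}(\boldsymbol a)$. Here $v_{s-1}(\boldsymbol a)$ counts the earlier plays of $\boldsymbol a$ in this stage.
   - (b) Raise an alarm if your surplus over these $s$ turns is below $2^{-j}s-2A2^j$.
   - (c) End the phase when an alarm has been delivered (Section 3.1).

---

### 3.1 Communication

**Broadcasts.** Suppose everyone knows the source, starting time and length $m$ of a message. The source sends one bit per turn. Every other agent picks one of the neighbors it hears first, and repeats that neighbor's bits one turn later. Everyone has the message within $m+N$ turns, and each agent sends $m$ bits.

**Alarms.** A replay stage is divided into windows of $N$ turns. An agent that has raised an alarm sends a bit in the first turn of the next window. Every other agent relays it once, in the turn after first hearing it. All agents are informed within that window, and the phase ends with it. This costs each agent one bit.

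### 3.2 A Batched Primal–Dual Learner

The subroutine $\mathrm{INF}(d,b,L)$ has $d$ options and runs for $L$ rounds with batch size $b$. Put $T=bL$, $\eta=T^{-1/2}$ and $\beta=(dT)^{-1/2}$. In round $k$ it outputs
$$q_k=\arg\min_{q\in\Delta_d}\Big\{\eta\sum_{s<k}\langle q,\hat x_s\rangle-2\sum_i\sqrt{q(i)}\Big\}.\tag{4}$$
It then receives a loss vector $x_k\ge0$ and sets $\hat x_k(i)=x_k(i)/(q_k(i)+\beta)$.

A *list* of $B$ profiles is drawn from $p\in\Delta_A$ as follows. Split $[0,B)$ into consecutive half-open intervals of lengths $Bp(\boldsymbol a)$, and draw $\zeta$ uniformly from $[0,1)$. List the profiles whose intervals contain $\zeta,\zeta+1,\dots,\zeta+B-1$.

Profile $\boldsymbol a$ appears $Bp(\boldsymbol a)$ times in expectation, and at most $Bp(\boldsymbol a)+1$ times. The list changes only when $\zeta$ crosses the fractional part of one of the $A-1$ interior endpoints. Given $p$, there are therefore at most $A$ possible lists, and $B$ bits identify the one drawn.

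Let $h_n=(1+g_n)/2\in[0,1]$. The *learner* runs a primal copy $\mathrm{INF}(A,B,L_j)$ with outputs $p_k$, and a dual copy $\mathrm{INF}(N,1,L_j)$ with outputs $w_k$. Round $k$ has three steps.

1. Draw a list from $p_k$ and, independently, a *judge* $n_k$ from $w_k$.
2. For each entry $\boldsymbol a$ of the list, obtain a fresh $\mathrm{Bernoulli}(h_{n_k}(\boldsymbol a))$ bit, called its *verdict*. Let $\xi_k$ be the sum of the verdicts.
3. The primal loss of $\boldsymbol a$ is the number of entries equal to $\boldsymbol a$ with verdict $0$. The dual loss is $\xi_k/B$ for agent $n_k$, and zero for the others.

The output $\boldsymbol a^1,\dots,\boldsymbol a^{T_j}$ is the concatenation of the lists.

### 3.3 Distributed Implementation

Agent $n$ *rounds* a reward $r_n$ by drawing a bit with mean $(1+r_n-\lambda_n)/2$. When $\boldsymbol a$ is played, this bit is $\mathrm{Bernoulli}(h_n(\boldsymbol a))$. In an *idle* turn the agents play the first profile, and the learner ignores the rewards. Idle turns still count toward the QoS regret.

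**Direct mode.** Agent 1 draws the list and the judge, and broadcasts them using $2B$ bits and $3B$ turns. The list is played once, and the judge rounds its rewards to obtain the verdicts. It broadcasts them in $2B$ turns, after which everyone updates both copies of INF.

The $5B$ turns spent on this broadcast and on the next announcement are filled by playing the same list five more times. This is also done after the last round. The $3B$ turns of the first announcement are idle.

**Compressed mode.** Assume for the moment that the agents have common coins, from which they draw the lists and judges. For each pair $(n,\boldsymbol a)$ there is a *private tape* held by agent $n$ and a *public tape* held by everyone. All tapes start the stage empty.

The entries of the lists are processed in order. Suppose the current entry is the $s$-th occurrence of $\boldsymbol a$ in this stage.

1. Play $\boldsymbol a$ twice. Each agent $n$ appends its two rounded rewards to private tape $(n,\boldsymbol a)$, which now has length $2s$.
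2. If $s$ is a power of two (including $1$), each agent $n$ in turn broadcasts the number of ones in positions $s,\dots,2s-1$ of this tape. These turns are idle. The same positions of public tape $(n,\boldsymbol a)$ are filled with a uniformly random string having that number of ones, drawn from the common coins.
3. The verdict is position $s$ of public tape $(n_k,\boldsymbol a)$.

To dispense with common coins, Agent 1 samples their entire realization from a fixed finite *seed table*, and broadcasts its index in idle turns at the start of the stage. The table and its sampling distribution depend only on $N$, $A$ and $j$. Section 10 proves that a suitable table exists.

### 3.4 QoS Regret Guarantees

**Theorem 2.** *Let the agents run Algorithm 1.*

*(a) If $\gamma\ge0$, then for every $t\ge1$,*
$$\mathbb E\max_{s\le t}R(s)\le C\sqrt{At},\qquad \mathbb E\,R(t)\le C\sqrt{At}\,\exp\big(-c(\gamma^2t/A)^{1/3}\big),$$
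*and $M(t)\le CA(B^6+N\log^3(2t))$ always.*

*(b) If $\gamma>0$ and $y\ge2$, then with probability at least $1-5e^{-cy}$,*
$$\sup_tR(t)\le\frac{Cy^2A}{\gamma},\qquad \tau\le\frac{Cy^3A}{\gamma^2},\qquad M(\infty)\le CA\min\Big\{\frac{y^2}{\gamma^2},\ B^6+N\log^3\frac y\gamma\Big\}.$$

*If the direct mode is used in every phase, all these bounds except the polylogarithmic bounds on $M$ remain valid.*

The direct mode is explicit and needs no seed table. By itself it achieves (1) with $O(A/\gamma^2)$ expected bits per agent.

## 4 QoS Regret Analysis

This section states the four lemmas behind Theorem 2. Their proofs are in the appendix.

For a random variable $X\ge0$, let $\|X\|=\inf\{\sigma>0:\mathbb Ee^{X/\sigma}\le2\}$. This norm is monotone and satisfies the triangle inequality. It gives $\mathbb P(X>y\|X\|)\le2e^{-y}$ and $\mathbb EX^2\le2\|X\|^2$. Conversely, if $\mathbb P(X\ge y)\le3e^{-y/\sigma}$ for all $y\ge0$, then $\|X\|\le4\sigma$.

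Let $X_k$ be a martingale with $X_0=0$, each of whose increments lies conditionally in an interval of length $h$. By Hoeffding's lemma, $\exp(\theta X_k-\theta^2h^2k/8)$ is a supermartingale. Ville's inequality then gives, for $u,v>0$,
$$\Big\|\max_{0\le k\le L}X_k\Big\|\le4h\sqrt L,\qquad \mathbb P(\exists k:X_k\ge uk+v)\le e^{-8uv/h^2}.\tag{5}$$

The first lemma shows that batches of size $O(\sqrt d)$ cost INF only a constant factor.

**Lemma 1.** *Let $b^2\le4d$ and $T=bL\ge d$. Suppose the losses given to $\mathrm{INF}(d,b,L)$ are adapted to a filtration $(\mathcal F_k)$ and satisfy*
$$0\le x_k(i)\le bq_k(i)+1,\qquad \sum_ix_k(i)\le b,\qquad \mathbb E[x_k(i)\mid\mathcal F_{k-1}]=bq_k(i)\ell_k(i),$$
*where $\ell_k\in[0,1]^d$ is $\mathcal F_{k-1}$-measurable. Then for each fixed $u\in\Delta_d$,*
$$\Big\|\max_{0\le k\le L}\sum_{s\le k}\Big(\sum_ix_s(i)-b\langle u,\ell_s\rangle\Big)\Big\|\le C\sqrt{dT}.\tag{6}$$

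We apply this to both players. The primal player earns nearly the margin according to the judges. The dual player ensures that the judges do little better than the worst-off agent. Together they control
$$Z_j=\max_n\max_{0\le m\le T_j}\Big(\gamma m-\sum_{i\le m}g_n(\boldsymbol a^i)\Big).\tag{7}$$

**Lemma 2.** *The learner of Section 3.2 satisfies $\|Z_j\|\le C_0\sqrt{AT_j}$ for a universal $C_0\ge1$.*

The next lemma transfers this guarantee to the network. Let $V_j\ge0$ be the largest deficit (negative of the surplus) of any agent over any initial segment of learning stage $j$, including the empty segment.

**Lemma 3.** *Let $\gamma\ge0$. There are seed tables for which the following hold, conditionally on any history at the start of phase $j$.*

*(a) The learning stage lasts between $A4^j$ and $CA4^j$ turns.*

*(b) $\|Z_j\|\le CA2^j$ and $\|V_j\|\le CA2^j$.*

*(c) Each agent sends at most $6A4^j$ bits in the direct mode. In the compressed mode it sends at most $CNA(B+j)^2$ bits, which is $O(A2^j)$.*

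*The claims for the direct mode hold for every $j\ge1$.*

The alarm threshold rises with time, so a schedule survives only if it pays off old debts. The last lemma shows that once $2^{-j}$ is well below $\gamma$, the schedule is likely to survive forever. Let $J\le\infty$ be the number of phases that are started.

**Lemma 4.** *Let $\gamma\ge0$. Over the first $s$ turns of replay stage $j$, every agent has surplus at least $2^{-j}s-2A2^j-4N$. Moreover, $\mathbb P(J>j)\le3e^{-c\gamma2^j}$.*

## 5 Lower Bounds

**Theorem 3.** *Fix $N,K\ge2$.*

*(a) Let $0\le\gamma\le1/12$, and take any algorithm, possibly centralized and knowing $\gamma$. For each $t$ with $576\gamma^2t\le A$, some instance with margin $\gamma$ has*
$$\mathbb ER(t)\ge\tfrac1{96}\min\{t,\sqrt{At}\}.$$
*If $\gamma>0$, the worst-case values of the three expectations in (1), over instances with margin $\gamma$, are at least $cA/\gamma$, $cA/\gamma^2$ and $cA^2/\gamma^3$.*

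*(b) Let $N\ge3$, and fix a graph and a turn $t$. Suppose a distributed algorithm, possibly with common coins, has $\mathbb ER(t)\le t/20$ on all instances with margin $1/4$. Then on one of them,*
$$\mathbb EM(t)\ge\frac{cK^{N-2}}{\log(2t)}-1.$$

If an algorithm's regret at margin $1/4$ is bounded by a polynomial in $A$, part (b) applies with $t$ polynomial in $A$. Such an algorithm needs $\Omega(A/(K^2\log A))$ bits for large $N$. This holds even if it conveys information through silence or through its actions.

## 6 Conclusion

Every QoS vector inside the dynamic capacity region can be met with finite total regret and finitely many bits. The height, duration and total size of the regret match what a central controller can guarantee, up to universal constants.

Several questions remain. We do not claim that the exponent $1/3$ in Theorem 2 is optimal, and our communication bounds differ by a factor of $K^2$ and logarithms. Our seed tables come from an existence proof, so the compressed mode is computationally efficient only when common coins are available. Each agent also maintains $A$ weights, although Section 7 reduces this number in favorable games. Finally, we have not treated the random time-varying graphs of [1, Theorem 3].

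---

# Appendix

## 7 Scalability When Good Profiles Are Common

Theorem 3 shows that the factor $K^N$ is unavoidable in general. Bistritz and Bambos [1] reduce it by searching a random subset of profiles when many profiles are nearly optimal. Their idea combines with our algorithm.

**Corollary 1.** *Let $\gamma'>0$ and $\rho,\delta\in(0,1)$. Suppose that for every $\alpha\in\Delta_N$, at least a fraction $\rho$ of the profiles satisfy $\sum_n\alpha_ng_n(\boldsymbol a)\ge\gamma'$. Let each agent privately draw a sequence of*
$$A'=N^4+\Big\lceil\frac C\rho\Big(N\log\frac2\rho+\log\frac2\delta\Big)\Big\rceil$$
*independent uniform actions, and run Algorithm 1 on the resulting menu of $A'$ profiles. With probability at least $1-\delta$ over the menu, Theorem 2 and (1) hold with $A',\gamma'$ in place of $A,\gamma$.*

*Proof.* The $\varepsilon$-net theorem [22] states that, for a set system of VC dimension $d$, a sample of $C(d\log(2/\rho)+\log(2/\delta))/\rho$ independent points meets every set of measure at least $\rho$ with probability at least $1-\delta$. Half-spaces in $\mathbb R^N$ have VC dimension $N+1$. So with this probability, for every $\alpha$ the menu contains a profile with $\sum_n\alpha_ng_n(\boldsymbol a)\ge\gamma'$. By the minimax theorem, the menu has margin at least $\gamma'$.

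An agent needs to know only its own component of each menu entry, and repeated entries can be treated as distinct. Since $A'\ge N^4$, the relations (3) hold for $A'$ and $B=\max\{N,\lceil\log_2A'\rceil\}$. The proofs below therefore apply. ∎

## 8 Proof of Lemma 1

### 8.1 A pathwise inequality

Let $F_s$ be the objective in (4) at round $s$. Its minimizer $q_s$ has positive coordinates, so first-order optimality gives, for $q\in\Delta_d$,
$$F_s(q)-F_s(q_s)=\sum_i\frac{(\sqrt{q(i)}-\sqrt{q_s(i)})^2}{\sqrt{q_s(i)}}.$$
Put $\delta_i=\sqrt{q_s(i)}-\sqrt{q_{s+1}(i)}$. Then $q_s(i)-q_{s+1}(i)\le2\delta_i\sqrt{q_s(i)}$. Since $\hat x_s\ge0$,
$$\begin{aligned}F_{s+1}(q_{s+1})-F_s(q_s)&\ge\eta\langle q_s,\hat x_s\rangle+\sum_i\Big(\frac{\delta_i^2}{\sqrt{q_s(i)}}-2\eta\,\delta_i\sqrt{q_s(i)}\,\hat x_s(i)\Big)\\&\ge\eta\langle q_s,\hat x_s\rangle-\eta^2\sum_iq_s(i)^{3/2}\hat x_s(i)^2.\end{aligned}$$
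Sum over $s\le k$, and use the three facts
$$F_1(q_1)=-2\sqrt d,\qquad F_{k+1}(q_{k+1})\le\eta\sum_{s\le k}\langle u,\hat x_s\rangle,\qquad \sum_ix_s(i)=\langle q_s,\hat x_s\rangle+\beta\sum_i\hat x_s(i).$$
It follows that the maximum in (6) is at most
$$2\sqrt{dT}+\sum_{s\le L}H_s+\sum_iu(i)Y_i,\tag{8}$$
where
$$H_s=\beta\sum_i\hat x_s(i)+\eta\sum_iq_s(i)^{3/2}\hat x_s(i)^2,\qquad Y_i=\max_{0\le k\le L}\sum_{s\le k}\big(\hat x_s(i)-b\ell_s(i)\big).$$

### 8.2 Bounding the sum of $H_s$

Drop the indices $s$ and $i$. The assumption $x\le bq+1$ gives
$$\hat x\le b+\frac1{q+\beta},\qquad\text{and hence}\qquad q^{3/2}\hat x^2\le x\big(b+(q+\beta)^{-1/2}\big).\tag{9}$$
We have $\eta b\le2$ and $\eta\beta^{-1/2}=(d/T)^{1/4}\le1$. Therefore
$$H_s\le b+\eta b(b+\beta^{-1/2})\le4b\le8\sqrt d.$$
Using $\mathbb E[x\mid\mathcal F_{s-1}]\le bq$ and $\sum_i\sqrt{q_s(i)}\le\sqrt d$, we also get
$$\mathbb E[H_s\mid\mathcal F_{s-1}]\le\beta bd+\eta b^2+\eta b\sqrt d\le4b\sqrt{d/T}.$$
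Take $\sigma=16\sqrt{dT}$. Since $e^z\le1+2z$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(\sum_sH_s/\sigma\Big)\le\exp\big(8Lb\sqrt{d/T}/\sigma\big)=e^{1/2}<2.$$
Thus $\|\sum_sH_s\|\le16\sqrt{dT}$.

### 8.3 Bounding $Y_i$

Let $\theta=\beta/3$ and $\nu=\beta/(q+\beta)$. By (9) and $\beta b\le2$, we have $\theta\hat x\le1$. The conditional mean of $\hat x$ is $b\ell(1-\nu)$. Using $e^z\le1+z+z^2$ on $[0,1]$ and (9) again,
$$\mathbb E[e^{\theta\hat x}\mid\mathcal F_{s-1}]\le1+\theta b\ell(1-\nu)(1+\theta b+\nu)\le\exp(\theta b\ell+\theta^2b^2).$$
Since $L\theta^2b^2=b/(9d)\le1$, Ville's inequality gives $\mathbb P(Y_i\ge y)\le e^{1-\theta y}$. Hence $\|Y_i\|\le12\sqrt{dT}$. The triangle inequality applied to (8) proves the lemma. ∎

## 9 Proof of Lemma 2

Write $L=L_j$ and $T=T_j$. Let $\mathcal F_k$ be generated by the lists, judges and verdicts of the first $k$ rounds. Let $p^*$ attain the margin.

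The primal copy satisfies the assumptions of Lemma 1 with $\ell_k(\boldsymbol a)=1-\sum_nw_k(n)h_n(\boldsymbol a)$. Here $\langle p^*,\ell_k\rangle\le(1-\gamma)/2$, and the total loss in round $k$ is $B-\xi_k$. So there is $D_0\ge0$ with $\|D_0\|\le C\sqrt{AT}$ such that
$$\sum_{s\le k}\xi_s\ge kB\,\frac{1+\gamma}2-D_0\qquad\text{for all }k\le L.$$

The dual copy satisfies the assumptions with $\ell_k(n)=h_n(p_k)$, and $L\ge4A/B\ge B\ge N$ by (3). So for each $n$ there is $D_n\ge0$ with $\|D_n\|\le C\sqrt{NL}$ such that
$$\frac1B\sum_{s\le k}\xi_s\le\sum_{s\le k}h_n(p_s)+D_n\qquad\text{for all }k\le L.$$
Since $g_n=2h_n-1$, these two inequalities give
$$B\sum_{s\le k}g_n(p_s)\ge\gamma kB-2D_0-2BD_n.$$

The process $B\sum_{s\le k}g_n(p_s)-\sum_{i\le kB}g_n(\boldsymbol a^i)$ is a martingale. By (5), its maximum $Q_n$ has $\|Q_n\|\le8B\sqrt L$. An incomplete round adds at most $2B$ in (7). Therefore
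$$Z_j\le2D_0+\sum_{n=1}^N(2BD_n+Q_n)+2B,$$
and $\|Z_j\|\le C(\sqrt{AT}+N^{3/2}B\sqrt L)$. Finally, (3) gives
$$N^{3/2}B\sqrt L=\sqrt{N^3BT}\le\sqrt{B^4T}\le\sqrt{40AT}.\qquad∎$$

## 10 Proof of Lemma 3

Condition on the history at the start of the phase. Write $T=T_j$ and $\Lambda=\lfloor\log_2T\rfloor+1\le B+2j+2$.

### 10.1 The verdicts have the correct law

In the direct mode every verdict is a fresh bit with the required mean, so Lemma 2 applies.

Consider the compressed mode with common coins $\omega$. These consist of the variables used to draw lists and judges, and an independent uniform permutation for each block of each tape. Whenever bits are recorded at $\boldsymbol a$, they are conditionally independent with means $h_n(\boldsymbol a)$. To find the law of the output, we may therefore draw all private tapes in advance, as independent i.i.d. Bernoulli sequences that are independent of $\omega$.

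Only the first $\Lambda$ blocks of each tape can be used. Let $\kappa$ be the array of these $NA\Lambda$ block sums. Define every public block from $\kappa$ and $\omega$, whether or not the run reaches it.

Given its sum, an i.i.d. Bernoulli block is uniform over the strings with that sum. Hence the public tapes are also independent i.i.d. Bernoulli sequences with means $h_n(\boldsymbol a)$. They are independent of the coins used for lists and judges.

The learner's choices depend on the public tapes only through the verdicts already read, and no position is read twice. So each verdict is a fresh bit with the required mean, conditionally on the learner's own history. That history does not include the broadcast sums. Thus the output has exactly the law analyzed in Lemma 2.

### 10.2 Removing the common coins

The output is a function $f_\omega(\kappa)$, and $\kappa$ has at most $2^{NA\Lambda^2}$ possible values. For a matrix $g\in[-1,1]^{N\times A}$ and a sequence $f$ of $T$ profiles, let $Z(g,f)$ be the quantity (7), computed with the margin of $g$. The margin is 1-Lipschitz in the maximum norm, so
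$$\|g-g'\|_\infty\le1/T\quad\Longrightarrow\quad|Z(g,f)-Z(g',f)|\le2.\tag{10}$$

Let $\Gamma$ be the set of such matrices whose entries are multiples of $1/T$. It has at most $2^{NA(\Lambda+1)}$ elements. Put $\sigma=C_0\sqrt{AT}\ge8$, and define
$$\Phi(\omega)=\Big(\exp\big(Z(g',f_\omega(\kappa))/\sigma\big)\Big)_{g'\in\Gamma,\ \kappa}.$$
This vector has dimension $D\le2^{2NA\Lambda^2}$. It takes finitely many values, because there are finitely many maps $f_\omega$. By Carathéodory's theorem, some distribution supported on at most $D+1$ values of $\omega$ gives $\Phi$ the same mean.

These values and their probabilities form the seed table. It depends only on $N$, $A$ and $j$, and an index into it takes at most $3NA\Lambda^2$ bits.

Let $\mathbb E'$ denote expectation when the table is used. For the true $g$, choose $g'\in\Gamma$ within $1/T$ of it. Under both distributions of $\omega$, the array $\kappa$ has the same law and is independent of $\omega$. By (10) and Section 10.1,
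$$\mathbb E'e^{Z(g,f)/\sigma}\le e^{2/\sigma}\,\mathbb E'e^{Z(g',f)/\sigma}=e^{2/\sigma}\,\mathbb Ee^{Z(g',f)/\sigma}\le e^{4/\sigma}\,\mathbb Ee^{Z(g,f)/\sigma}\le4,$$
where $f=f_\omega(\kappa)$. Jensen's inequality gives $\|Z_j\|\le2\sigma$. Hence $\|Z_j\|\le CA2^j$ in both modes.

### 10.3 Time and communication

The direct mode takes $3B+6T$ turns, and each agent sends $3T\le6A4^j$ bits.

The compressed mode broadcasts one seed index and at most $NA\Lambda$ sums of $\Lambda$ bits each. The bits per agent and the idle turns are therefore both at most $CNA(B+j)^2$. This mode is used only when $B\le2^{j/3}$, in which case
$$N(B+j)^2\le2B^3+2Bj^2\le C2^j.$$
There are also $2T$ non-idle turns. This proves (a) and (c).

### 10.4 The deficit during learning

Every initial segment of the stage consists of $e$ copies of some prefix $\boldsymbol a^1,\dots,\boldsymbol a^m$, together with at most $CA2^j$ other turns. Here $e=6$ in the direct mode and $e=2$ in the compressed mode. Since $\gamma\ge0$, the sum of $g_n(\boldsymbol a(t))$ over the segment is at least $-6Z_j-CA2^j$.

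The partial sums of $\mu_n(\boldsymbol a(t))-r_n(t)$ form a martingale with respect to the full history. By (5) and (a), their maximum over the stage has norm at most $C\sqrt A\,2^j$. Summing over the $N\le2\sqrt A$ agents and applying the triangle inequality gives $\|V_j\|\le CA2^j$. ∎

## 11 Proof of Lemma 4

Before the first alarm, every surplus is at least $2^{-j}s-2A2^j$. The stage then lasts at most $2N$ more turns, counting the turn of the alarm. Each turn lowers the surplus relative to $2^{-j}s$ by at most $2$. This proves the first claim.

The numbers $s\bar p(\boldsymbol a)-v_{s-1}(\boldsymbol a)$ sum to one, so the largest is positive. By induction, $v_s(\boldsymbol a)-s\bar p(\boldsymbol a)\le1$ for all $\boldsymbol a$ and $s$. These differences sum to zero, so their absolute values sum to at most $2A$. By (7),
$$\sum_{\boldsymbol a}v_s(\boldsymbol a)g_n(\boldsymbol a)\ge sg_n(\bar p)-2A\ge s(\gamma-Z_j/T_j)-2A.\tag{11}$$

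If $\gamma2^j<4$, the probability bound is trivial for $c\le1/4$. Suppose $\gamma2^j\ge4$, and condition on reaching phase $j$. Lemma 3 gives
$$\mathbb P(Z_j>\gamma T_j/2)\le2e^{-c\gamma2^j}.$$

Now condition on a learning stage with $Z_j\le\gamma T_j/2$. Let $X_n(s)$ be the sum of $\mu_n-r_n$ over the first $s$ replay turns. By (11), an alarm by agent $n$ at step $s$ requires
$$X_n(s)>(\gamma/2-2^{-j})s+2A2^j-2A\ge\gamma s/4+A2^j.$$
By (5), the probability that this ever happens for any agent is at most $Ne^{-2A\gamma2^j}\le e^{-\gamma2^j}$. Adding the two probabilities proves the lemma. ∎

## 12 Proof of Theorems 1 and 2

### 12.1 Combining the phases

Let $W_i=V_i+CA2^i$ if phase $i$ is started, and $W_i=0$ otherwise. For large enough $C$, Lemmas 3(a) and 4 show that every agent has surplus at least $2^{-i}s-W_i$ over the first $s$ turns of phase $i$.

Put $U_j=\sum_{i\le j}W_i$. Lemma 3(b) gives $\|U_j\|\le CA2^j$. If turn $t$ lies in one of the first $j$ phases, summing over phases gives
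$$S_n(t)\ge2^{-j}t-U_j\qquad\text{for all }n.\tag{12}$$

Next we count bits, using Lemma 3(c) and one alarm bit per phase. The direct phases have $4^i<B^6$, so together they use at most $CA\min\{4^j,B^6\}$ bits per agent. The compressed phases use at most $CA2^j$ bits, and also at most $CNA(B^2j+j^3)$. Since $NB^2j\le B^4+Nj^3$, each agent sends at most
$$CA\min\{4^j,\ B^6+Nj^3\}\tag{13}$$
bits in the first $j$ phases. If every phase is direct, the bound $CA4^j$ still holds, and nothing else in the proof changes.

### 12.2 Proof of Theorem 2(b)

Choose $j\ge1$ with $y/\gamma\le2^j<2y/\gamma$. By Lemma 4 and the bound on $\|U_j\|$, with probability at least $1-3e^{-cy}-2e^{-y}$ we have
$$J\le j\qquad\text{and}\qquad U_j\le CyA2^j.$$
On this event (12) holds at every turn. Hence $\sup_tR(t)\le U_j\le Cy^2A/\gamma$ and $\tau\le2^jU_j\le Cy^3A/\gamma^2$. The bound on $M(\infty)$ follows from (13).

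### 12.3 Proof of Theorem 2(a)

For $t<A$, we have $\max_{s\le t}R(s)\le t\le\sqrt{At}$ and $M(t)\le A$.

For $t\ge A$, choose $j$ with $A4^{j-1}\le t<A4^j$. By Lemma 3(a), turn $t$ lies in one of the first $j$ phases. Then (13) gives the bound on $M(t)$, and (12) gives $\max_{s\le t}R(s)\le U_j$. In both cases,
$$\Big\|\max_{s\le t}R(s)\Big\|\le C\sqrt{At}.$$
This proves the first inequality, and also the second when $\gamma^2t/A$ is below any fixed constant.

Otherwise, apply part (b) with $y$ a small constant multiple of $(\gamma^2t/A)^{1/3}$. This gives $\mathbb P(\tau\ge t)\le5\exp(-c(\gamma^2t/A)^{1/3})$. The second inequality now follows from
$$\mathbb ER(t)\le\big(\mathbb ER(t)^2\big)^{1/2}\,\mathbb P(\tau\ge t)^{1/2}.\qquad∎$$

### 12.4 Proof of Theorem 1

On the event in Theorem 2(b), we also have $\sum_tR(t)\le\tau\sup_tR(t)\le Cy^5A^2/\gamma^3$. All four bounds grow at most polynomially in $y$, and fail with probability at most $5e^{-cy}$. Integrating over $y$ gives (1) and
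$$\mathbb EM(\infty)\le CA\min\{\gamma^{-2},\ B^6+N\log^3(2/\gamma)\}.$$
Since $N\le B=\lceil\log_2A\rceil$, this implies (2). ∎

## 13 Proof of Theorem 3

### 13.1 Regret

Let $\gamma\le\epsilon\le\min\{1/8,\sqrt{A/t}/24\}$. Set all targets to $1/2$, and give agents $2,\dots,N$ reward $1$ always. In instance $\boldsymbol a$, Agent 1 has Bernoulli rewards with mean $1/2+\gamma$ at profile $\boldsymbol a$ and mean $1/2-\epsilon$ elsewhere. Each such instance has margin $\gamma$. In a reference instance $0$, the mean is $1/2-\epsilon$ everywhere.

Let $v(\boldsymbol a)$ count the plays of $\boldsymbol a$ up to turn $t$. The Bernoulli divergence satisfies
$$\mathrm{kl}(1/2-\epsilon,\ 1/2+\gamma)\le\frac{(\epsilon+\gamma)^2}{1/4-\gamma^2}\le18\epsilon^2.$$
The chain rule and Pinsker's inequality give
$$\mathbb E_{\boldsymbol a}v(\boldsymbol a)\le\mathbb E_0v(\boldsymbol a)+3t\epsilon\sqrt{\mathbb E_0v(\boldsymbol a)}.$$
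Let $\bar{\mathbb E}$ also average over a uniform choice of $\boldsymbol a$. By concavity, $\bar{\mathbb E}v(\boldsymbol a)\le t/A+3t\epsilon\sqrt{t/A}\le3t/8$. Hence
$$\bar{\mathbb E}R(t)\ge-\bar{\mathbb E}S_1(t)=\epsilon t-(\epsilon+\gamma)\bar{\mathbb E}v(\boldsymbol a)\ge\epsilon t/4.\tag{14}$$
The largest allowed $\epsilon$ gives the first claim of (a).

For $\gamma>0$, take $\epsilon=\gamma$ and $t_0=\lfloor A/(576\gamma^2)\rfloor$. Then $t_0\ge1$, so $t_0\ge A/(1152\gamma^2)$. Inequality (14) holds for all $t\le t_0$ with the same instances. Thus
$$\bar{\mathbb E}\sup_tR(t)\ge\gamma t_0/4,\qquad\bar{\mathbb E}\sum_tR(t)\ge\gamma t_0^2/8.$$

Finally, $R(t_0)$ is at most $\gamma t_0$ plus the absolute value of a martingale with variance at most $t_0/4$. Therefore $\bar{\mathbb E}R(t_0)^2\le2\gamma^2t_0^2+t_0/2\le C\gamma^2t_0^2$. By Cauchy–Schwarz and (14), $R(t_0)>0$ with probability at least $c$. So $\bar{\mathbb E}\tau\ge ct_0$, which completes (a).

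### 13.2 Communication

In set disjointness, Alice and Bob hold subsets $X,Y$ of a universe of size $d$, and must decide whether they intersect. Every public-coin protocol with error at most $1/3$ on each input uses $\Omega(d)$ bits in the worst case [23, 24].

Take as the universe the $K^{N-2}$ joint actions of agents $3,\dots,N$. Agent 1 receives reward $1$ if this joint action lies in $X$, and $0$ otherwise. Agent 2 is treated likewise with $Y$. All other agents always receive $1$, and all targets are $3/4$.

If $X$ and $Y$ intersect, the margin is $1/4$. If they are disjoint, then $S_1(t)+S_2(t)\le-t/2$, so $R(t)\ge t/4$ always. Let $m$ be the largest value of $\mathbb EM(t)$ over intersecting pairs.

Make all coins public. Both parties can then simulate agents $3,\dots,N$ from the transmissions of Agents 1 and 2. Alice can also simulate Agent 1, and Bob can simulate Agent 2. Call a turn *active* if Agent 1 or Agent 2 transmits.

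Alice computes the next turn in which Agent 1 would transmit if Agent 2 stayed silent, along with the bit, or finds that there is none up to $t$. Bob does the same for Agent 2. They exchange these predictions using $O(\log(2t))$ bits. The earlier prediction is correct, and in a tie both are. This advances the simulation to the next active turn.

They abandon the simulation if there are more than $20m$ active turns. They answer "intersecting" exactly when the simulation finishes with $R_1(t),R_2(t)<t/4$, which takes two more bits to check.

On disjoint inputs the answer is always correct. On intersecting inputs the expected number of active turns is at most $2m$, and $\mathbb ER(t)\le t/20$. By Markov's inequality the error is at most $1/10+1/5<1/3$. Hence $(20m+1)\log(2t)\ge cK^{N-2}$, which proves (b). ∎
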